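# Explanations that are hard to unmask

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AND-mask of Parascandolo et al. (2020) updates a parameter only when the gradients of $d$ environments largely agree in sign. This suppresses pure noise exponentially in $d$. We study the cost of that guarantee when the invariant mechanism lies in a random fixed-dimensional subspace of $\mathbb R^m$, has bounded density with respect to a Gaussian background, and $d$ is proportional to $m$. For every architecture whose initial gradient signs flip with the labels, the first update requires (parameters) × (steps) $\ge e^{(C-o(1))m}$, for an explicit $C>0$. With fresh batches, this exponent is attained when the examples in an environment are independent. It is also attained in a linear shortcut model, where it stays positive for arbitrarily large environments. For a noiseless halfspace with one example per environment, it is the exact cost of learning. Finally, with fixed-size environments and subexponentially many parameters, any fixed-precision coordinatewise rule that blocks noise at an exponential rate also blocks the mechanism at that rate.

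## 1 Introduction

Take inputs $x\sim\mathcal N(0,\mathrm{Id}_m)$ with labels $y=\operatorname{sign}(x_1)$. Start a linear model at zero, draw $m$ examples, and update a weight only if all $m$ gradients agree on its sign. The first weight passes this test, and each other weight passes with probability $2^{1-m}$. One step almost certainly recovers the mechanism exactly.

Now rotate the inputs by an unknown orthogonal matrix. The mechanism is as simple and as invariant as before, and averaged gradients find it just as easily. The test, however, now rejects every weight. *Can a better architecture, or a better coordinatewise test, repair this?*

The test is the AND-mask of Parascandolo et al. (2020). Their Proposition 2 shows that, for $n$ parameters and $d$ environments with independent centered Gaussian gradients, the masked gradient has mean squared norm $O(n/c^d)$ for some $c>1$. The natural improvement would be a guarantee that the mask is *selective*, blocking noise at this rate while letting a shared mechanism through. We show how far such an improvement can go for randomly rotated mechanisms in a Gaussian background, with $d$ proportional to $m$.

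Theorem 1 gives an exponential lower bound on parameters times steps before the first update. It covers every architecture whose initial gradient signs flip with the labels, and its exponent is exact under an additivity condition on the data. Theorem 2 shows that, at subexponential size and with fixed-size environments, no fixed-precision coordinatewise test is selective on the exponential scale. Theorems 3 and 4 give exact exponents for learning a halfspace and for the first update on large environments with shortcuts.

In the example above, under the logistic loss, the best architecture learns the rotated mechanism at cost $e^{(0.546\ldots+o(1))m}$. A network of polynomial size waits at least $2^{(1-o(1))m}$ steps, the same bound as for random labels.

> **An example.** A committee is handed a list of conjectures written before any data arrived. Each member has seen one observation, and nothing may be amended until some conjecture wins a supermajority. Many conjectures are slightly right, and their average would be excellent, but that average is not on the ballot. Progress needs a lucky conjecture or a lucky committee. Our exponent has one term for each kind of luck.

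## 2 Explanations that are hard to unmask

An environment is a pair $Z=(X,y)$, where the columns $x_1,\dots,x_s$ of $X\in\mathbb R^{m\times s}$ are inputs and $y\in\{\pm1\}^s$. It defines a loss $\mathcal L_Z(\theta)$ for $\theta\in\mathbb R^n$. Its *vote* on coordinate $j$ is
$$h_j(Z)=-\operatorname{sign}[\nabla\mathcal L_Z(\theta)]_j .$$
Fix $\tau\in(0,1]$. In a batch $Z_1,\dots,Z_d$, coordinate $j$ *opens* if $|\sum_e h_j(Z_e)|\ge\tau d$. The AND-mask keeps the averaged gradient on open coordinates and zeroes the rest.

**The data.** Under the null law $P_0$, the labels are uniform. Given $y$, the rows of $X$ are independent $\mathcal N(0,\Sigma_y)$, where $\Sigma_y=\Sigma_{-y}\succ0$. The choice $\Sigma_y=\mathrm{Id}$ gives random labels. The choice $\Sigma_y=yy^\top+\beta^2\mathrm{Id}$ gives each environment its own linear shortcut.

A mechanism occupies the span of a frame $W\in\mathbb R^{m\times k}$, with $W^\top W=\mathrm{Id}$, drawn from the uniform measure $\sigma$. The law $P_W$ of an environment has density $D(W^\top X,y)$ with respect to $P_0$. Here $D\ge0$ is bounded and $\mathbb E_0[D\mid y]=1$.

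Unless stated otherwise, $k,s,\Sigma,D,\tau$ are fixed, $m\to\infty$, and $d/m\to\alpha\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one.

**The learner.** The architecture and initialization $\theta^0$ may be random, but are independent of $W$ and of the data. Each batch has law $P_W^{\otimes d}$.

In the lower bounds, batches may overlap or coincide. The optimizer may be any method that stays put until it receives a nonzero masked gradient, such as momentum SGD or Adam. The upper bounds use fresh batches and plain gradient steps.

We call the votes *odd* if $h_j(X,-y)=-h_j(X,y)$ at $\theta^0$. Odd votes are symmetric under $P_0$, as they are in the noise model of Parascandolo et al. For $\mathcal L_Z=\frac1s\sum_i\ell(y_if_\theta(x_i))$ with $\ell'<0$, the votes are odd for every architecture in two cases:

- each example is its own environment ($s=1$), with any initialization;
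- the initial output $f_{\theta^0}$ is zero, with any $s$.

### 2.1 The cost of the first update

**A lucky batch.** Let
$$I(a)=\frac{1+\tau}2\log\frac{1+\tau}{1+a}+\frac{1-\tau}2\log\frac{1-\tau}{1-a}\qquad(-1<a<\tau),$$
and $I(a)=0$ for $a\ge\tau$. This is the large-deviation rate for $\pm1$ votes of mean $a$ to reach agreement $\tau$. Under $P_0$, a coordinate with odd votes opens with probability at most $2c^{-d}$, where $c=e^{I(0)}$.

**A lucky parameter.** For a $k\times k$ matrix $R$ with operator norm $\|R\|<1$, set
$$J(R)=-\tfrac12\log\det(\mathrm{Id}-R^\top R).$$
This is the rate for a guessed frame $V$ to have overlap $V^\top W\approx R$. Seen through such a frame, the data $(U,y)=(V^\top X,y)$ have density
$$D_R(U,y)=\mathbb E_G\,D\big(R^\top U+(\mathrm{Id}-R^\top R)^{1/2}G,\ y\big)\tag{1}$$
with respect to the null law, where $G$ has $k$ independent $\mathcal N(0,\Sigma_y)$ rows. The largest mean of an odd vote based on $(U,y)$ is
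$$\Delta(R)=\tfrac12\,\mathbb E_0\,|D_R(U,y)-D_R(U,-y)|.$$

For $\nu\in[0,\infty]$, define
$$C_\nu=\min_{J(R)\le\nu}\big\{J(R)+\alpha I(\Delta(R))\big\},\qquad C=C_\infty .\tag{2}$$
Since $J$ vanishes only at $0$ and $\Delta(0)=0$, we have $0<C\le C_0=\alpha I(0)$.

We call the data *additive* if, for each $R$, there is a function $g_R:\mathbb R^k\to\mathbb R$ such that $\sum_iy_ig_R(u_i)$ has the sign of $D_R(U,y)-D_R(U,-y)$ wherever the latter is nonzero. Here $u_i$ are the columns of $U$. Environments of i.i.d. examples are additive: take $g_R$ to be the one-example log-likelihood ratio between the two labels. In particular, $s=1$ is always additive.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) Suppose the votes are odd, $\limsup\frac1m\log n\le\nu$, and $nT\le e^{(C_\nu-\varepsilon)m}$. Then w.h.p. no coordinate opens in the first $T$ steps.*

*(b) Suppose the data are additive, and fix $\|R\|<1$. There is a random-feature model with $n=\lceil e^{(J(R)+\varepsilon)m}\rceil$ parameters, zero initialization and logistic loss, in which w.h.p. a coordinate opens within $T=\lceil e^{(\alpha I(\Delta(R))+\varepsilon)m}\rceil$ fresh batches.*

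*For additive data and odd votes, the least cost $nT$ of a first update is therefore $e^{(C+o(1))m}$.*

The proof is in Appendix A.3. The difficulty is that a deep network can make $h_j$ an essentially arbitrary odd function of $ms$ real variables and the labels. Appendix A.2 shows that no such function does better, on the exponential scale, than guessing a frame and projecting onto it.

For $n=e^{o(m)}$, part (a) gives a waiting time of at least $c^{(1-o(1))d}$, with the same $c$ as for noise. Also, $C$ is nondecreasing in $\alpha$, so more environments per batch do not help.

### 2.2 Beyond the logical AND

One might try to use gradient magnitudes, a different voting rule, or a loss whose votes are not odd. To cover these options, define a *coordinatewise gate* as follows. For each $j\le n$, choose a map $\chi_j$ from environments to a fixed finite alphabet $\mathcal A$, and a set $\mathcal O_j\subseteq\mathcal A^d$. These choices do not depend on $W$. Coordinate $j$ opens when $(\chi_j(Z_1),\dots,\chi_j(Z_d))\in\mathcal O_j$. Any rule that reads the $j$-th components of the initial gradients at fixed precision has this form.

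**Theorem 2.** *Let $n=e^{o(m)}$ and $1<c'<c$. Suppose each coordinate of a coordinatewise gate opens with probability at most $c^{-d}$ under $P_0^{\otimes d}$. Then, w.h.p. over $W$,*
$$P_W^{\otimes d}(\text{some coordinate opens})\le (c')^{-d}.$$

The proof is in Appendix A.4. Section 3.1 shows that the restriction to coordinatewise gates is necessary.

## 3 Examples

### 3.1 A noiseless halfspace

Let $k=s=1$, $x\sim\mathcal N(0,\mathrm{Id})$ and $y=\operatorname{sign}\langle w,x\rangle$. Then $D(u,y)=2\cdot\mathbf 1[yu>0]$ and $\Delta(\rho)=\frac2\pi\arcsin|\rho|$. Formula (2) becomes
$$C=\min_{0\le a<1}\Big\{-\log\cos\frac{\pi a}2+\alpha I(a)\Big\}.\tag{3}$$

**Theorem 3.** *Fix $\varepsilon>0$ and let $C$ be given by (3).*

*(a) For any architecture and any loss $\ell(yf_\theta(x))$ with $\ell'<0$, if $nT\le e^{(C-\varepsilon)m}$, then the test error after $T$ masked steps tends to $1/2$ in probability. A zero output counts as half an error.*

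*(b) Let $f_\theta(x)=\sum_j\theta_j\langle v_j,x\rangle$, with independent uniform unit vectors $v_j$, $\theta^0=0$ and logistic loss. There are $n,T$ with $nT\le e^{(C+\varepsilon)m}$, and step sizes $\eta_m>0$, for which the test error after $T$ fresh masked steps tends to $0$ in probability.*

The proof is in Appendix B.1. For $\alpha=\tau=1$, the minimizer in (3) is $a\approx0.292$. This gives $n\approx e^{0.109m}$, $T\approx e^{0.437m}$, and the constant in the introduction. Without the mask, a linear model with $m$ weights and a small step size needs only $T\to\infty$.

**Finite dimension.** The obstacle does not require $d$ to be proportional to $m$.

**Proposition 1.** *For the halfspace with odd votes, and all $m\ge2$ and $d,n,T\ge1$, the probability of an opening within $T$ steps is at most*
$$2nT\exp\left(-\frac{\tau^2}{2/d+8/(\pi^2(m-1))}\right).$$

The proof is in Appendix B.2. For $d\ll m$, the exponent is asymptotically $\tau^2d/2$, which is Hoeffding's exponent for random labels.

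**A gate that is selective.** For the ordinary linear model at zero, the averaged gradient is proportional to $\bar z=\frac1d\sum_ey_ex_e$. Open all coordinates when $d\|\bar z\|^2\ge(1+\alpha/\pi)m$.

Under random labels, $d\|\bar z\|^2\sim\chi^2_m$, so this gate opens with probability $e^{-\Omega(d)}$. Under the halfspace, $d\|\bar z\|^2/m\to1+2\alpha/\pi$ in probability, so it opens w.h.p. The batch thus contains enough evidence to separate mechanism from noise, and testing one coordinate at a time loses it.

### 3.2 Mechanisms among shortcuts

The synthetic dataset of Parascandolo et al. combines two shared spirals with one Gaussian shortcut per environment. After a random rotation, and with Gaussian noise added to the shortcuts within each environment, it fits our model with $k=2$. Indeed, the spirals have bounded, compactly supported densities, so $D$ is bounded. Theorems 1(a) and 2 therefore apply for every fixed $s$.

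For a linear version of that dataset, modeled on Example 3s of Aubin et al. (2021), we can let $s$ grow and still find the exact exponent. Fix $\gamma,\beta>0$ and let
$$x_i=y_i\big(\gamma w+(\mathrm{Id}-ww^\top)\zeta\big)+\beta\xi_i .\tag{4}$$
The labels are uniform, and $\zeta,\xi_1,\dots,\xi_s$ are independent standard Gaussian vectors. The shortcut $\zeta$ is shared within the environment.

**Theorem 4.** *In model (4), let $s=s(m)\to\infty$ at any rate. Both parts of Theorem 1 hold with $\Delta$ replaced by*
$$\Delta_\infty(\rho)=2\Phi\big(\gamma|\rho|/\sqrt{1-\rho^2}\big)-1,$$
*where $\Phi$ is the standard normal distribution function. For odd votes, the exact exponent of the first update is thus*
$$C=\min_{t\ge0}\Big\{\tfrac12\log(1+t^2/\gamma^2)+\alpha I(2\Phi(t)-1)\Big\}>0 .$$

The proof is in Appendix B.3.

## 4 Related Work

*Gradient masks.* Aubin et al. (2021) found experimentally that the AND-mask fails on a rotated linear shortcut problem. Shahtalebi et al. (2021) described its dead zones, counted the sign patterns that it rejects, and proposed the SAND-mask. These are the closest predecessors of this paper. To our knowledge, no architecture-independent lower bound for these masks was known. The SAND-mask vanishes whenever the AND-mask with the same threshold does, so our lower bounds cover it too.

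*Limits of invariant learning.* Rosenfeld et al. (2020) and Chen et al. (2021) bound the number of environments needed by invariant risk minimization. Our bounds concern computation, and they persist as the number of environments grows.

*Hidden subspaces.* Our data model is a labeled form of non-Gaussian component analysis. Statistical query lower bounds for that problem also exploit the fact that a fixed bounded function rarely notices a random subspace (Diakonikolas et al., 2017, 2024, 2025). They treat polynomially small deviations and give bounds of the form $2^{m^{\Omega(1)}}$. Formula (2) needs the exact rate at constant deviation. Theorem 2 is related in spirit to signal detection under communication constraints (Acharya et al., 2020).

*Localization and annealed entropy.* The idea of making a covariance small at little entropy cost comes from pinning lemmas and from Eldan (2018). Lemma 1 uses an elementary variant. At $\tau=1$, expression (3) is the negative annealed entropy of the spherical perceptron (Seung et al., 1992). Theorem 3 identifies it as an exact training cost, optimal over all architectures.

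## 5 Conclusions

For the randomly rotated mechanisms studied here, exponential suppression of noise by a coordinatewise test also delays the first update on the mechanism exponentially. Under the AND-mask with odd votes, an architecture can improve on the noise rate only by using exponentially many parameters, and (2) gives the best total cost for additive data.

We do not prove a matching upper bound for non-additive data or for a single reused batch. We prove learning at the optimal cost only for halfspaces. The results also concern the regime $n\ll c^d$, in which the noise guarantee is informative. The label-noise experiment of Parascandolo et al., with $d=80$ and $\tau=0.2$, has $c^d\approx5$ and lies outside it. Its success needs an explanation other than the mask staying shut on noise.

## A Appendix to Section 2

### A.1 Preliminaries

We use three standard facts.

**(F1)** The average of $d$ i.i.d. variables in $[-1,1]$ with mean $a$ has absolute value at least $\tau$ with probability at most $2e^{-dI(|a|)}$ (Hoeffding, 1963, Theorem 1).

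**(F2)** If the variables are $\pm1$-valued, with mean at least a fixed $a>-1$, then their average is at least $\tau$ with probability at least $e^{-d(I(a)+o(1))}$. This follows from monotonicity in the mean and Stirling's formula.

**(F3)** If one of the frames $V,W$ is fixed and the other is uniform, then for large $m$ the matrix $B=V^\top W$ has density proportional to $e^{-(m-2k-1)J(B)}$ on $\{\|B\|<1\}$ (Eaton, 1989, Chapter 7). The normalizing constant is $e^{o(m)}$, because $J$ is continuous with minimum $0$.

The function $I$ is convex, nonincreasing, and uniformly continuous on $[0,\infty)$. The sublevel sets of $J$ are compact subsets of $\{\|B\|<1\}$.

**Smoothed densities.** Formula (1) defines $D_M$ for every $p\times k$ matrix with $\|M\|\le1$, as a function of data with $p$ rows. For frames $V,W$, the function $D_W$ is the density of $P_W$, and $D_{VR}(X,y)=D_R(V^\top X,y)$. Conditioning on $V^\top X$ shows that, under $P_W$, the pair $(V^\top X,y)$ has density $D_{V^\top W}$.

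Using independent copies of $G$ in (1) gives
$$\mathbb E_0[D_MD_{M'}]=K(M^\top M'),\qquad K(B):=\mathbb E[D(U,y)D(U',y)].\tag{5}$$
Here, given $y$, the matrices $U,U'$ are jointly Gaussian with null marginals and cross-covariance $B\otimes\Sigma_y$.

The function $K$ is continuous on the compact set $\{\|B\|\le1\}$. For bounded continuous $D$, write $U'=B^\top U+(\mathrm{Id}-B^\top B)^{1/2}G$ and use dominated convergence. For general $D$, approximate it in $L^2$ by bounded continuous functions. By Cauchy–Schwarz, this approximates $K$ uniformly.

It follows that $R\mapsto D_R$ is continuous in $L^2$, and so $\Delta$ is continuous. By compactness, $C_\nu$ and
$$\Delta^*(\nu):=\max\{\Delta(R):J(R)\le\nu\}$$
are right-continuous in $\nu$. Also $\Delta^*(0)=0$.

Finally, $P_0$ is invariant under $y\mapsto-y$. Hence every odd $h$ with $|h|\le1$ satisfies
$$|\mathbb E_0[hD_{VR}]|=\tfrac12\big|\mathbb E_0\big[h\cdot(D_{VR}(X,y)-D_{VR}(X,-y))\big]\big|\le\Delta(R).\tag{6}$$

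### A.2 No vote does better than a guessed frame

**Lemma 1.** *Fix $0\le\nu<\infty$. There is a sequence $\varepsilon_m\to0$ with the following property for large $m$. For every set $A$ of frames with $\sigma(A)\ge e^{-\nu m}$, there are a probability measure $\mu$ on $A$, a frame $V$ and a matrix $R$ such that*
$$J(R)\le\nu+\varepsilon_m,\qquad\Big\|\int D_W\,d\mu(W)-D_{VR}\Big\|_{L^2(P_0)}\le\varepsilon_m .$$

*Proof.* **Choosing $\mu$.** Put $\lambda=\sqrt m$ and consider
$$F(M)=\log\int_Ae^{-\lambda\|W-M\|_F^2/2}\,d\sigma(W),\qquad M\in\mathbb R^{m\times k}.$$
This smooth function tends to $-\infty$ at infinity. Let $M$ be a maximizer, and let $\mu$ be the probability measure on $A$ whose $\sigma$-density is proportional to the integrand. At $M$,
$$\nabla F=\lambda(\mathbb E_\mu W-M)=0,\qquad\nabla^2F=\lambda^2\operatorname{Cov}_\mu(W)-\lambda\,\mathrm{Id}\preceq0 .$$
Thus $M=\mathbb E_\mu W$, which gives $\|M\|\le1$ and $\|W-M\|_F^2\le4k$. Consequently,
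$$\operatorname{Cov}_\mu(W)\preceq\lambda^{-1}\mathrm{Id},\qquad\frac{d\mu}{d\sigma}\le e^{\nu m+2k\lambda}.\tag{7}$$
Choose a frame $V$ whose span contains the columns of $M$. Put $R=V^\top M$, so that $M=VR$.

**Bounding $J(R)$.** Each entry of $V^\top W$ is a linear functional of $W$ of norm one. By (7),
$$\mathbb E_\mu\|V^\top W-R\|_F^2\le k^2/\lambda .$$
The event $\|V^\top W-R\|_F\le k\sqrt{2/\lambda}$ therefore has $\mu$-measure at least $1/2$. By (7), its $\sigma$-measure is at least $e^{-\nu m-o(m)}$.

By (F3), some $B$ within $k\sqrt{2/\lambda}$ of $R$ has $J(B)\le\nu+o(1)$. The norm of this $B$ is bounded away from $1$. Uniform continuity of $J$ on compact subsets of $\{\|B\|<1\}$ gives $J(R)\le\nu+o(1)$.

**Comparing the densities.** For independent $W,W'\sim\mu$, identity (5) gives
$$\Big\|\int D_W\,d\mu-D_M\Big\|^2=\mathbb EK(W^\top W')-2\,\mathbb EK(W^\top M)+K(M^\top M).\tag{8}$$
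We have $W^\top M-M^\top M=(W-M)^\top M$ and
$$W^\top W'-M^\top M=(W-M)^\top W'+M^\top(W'-M).$$
By (7), each of the three products on the right-hand sides has mean squared Frobenius norm at most $k^2/\lambda$. Since $K$ is bounded and uniformly continuous, (8) tends to zero. All the estimates are uniform in $A$. ∎

Below, $\mathbb E_Wh$ denotes the mean of $h$ under $P_W$, for fixed $W$.

**Lemma 2.** *Fix $\delta>0$. The following bounds hold for large $m$, uniformly over measurable $h$ with $|h|\le1$.*

*(i) For each fixed $0\le\nu<\infty$, if $h$ is odd, then $\sigma\{|\mathbb E_Wh|>\Delta^*(\nu)+\delta\}\le2e^{-\nu m}$.*

*(ii) For some $\nu=\nu(\delta)>0$, we have $\sigma\{|\mathbb E_Wh-\mathbb E_0h|>\delta\}\le2e^{-\nu m}$.*

*Proof.* Suppose (i) fails. After possibly negating $h$, the set $A=\{\mathbb E_Wh>\Delta^*(\nu)+\delta\}$ has measure at least $e^{-\nu m}$. Lemma 1 and (6) give
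$$\Delta^*(\nu)+\delta\le\int\mathbb E_Wh\,d\mu\le\Delta(R)+\varepsilon_m\le\Delta^*(\nu+\varepsilon_m)+\varepsilon_m .$$
For large $m$, this contradicts right-continuity.

For (ii), choose $\nu>0$ such that $J(R)\le2\nu$ implies $\|D_R-1\|_{L^2}\le\delta/2$. This is possible because $D_0=1$. If (ii) failed, the same argument would give $\delta\le\delta/2+\varepsilon_m$. ∎

### A.3 Proof of Theorem 1

**Part (a).** We may assume $\nu<\infty$. Indeed, if $\nu=\infty$, then $n\le e^{Cm}$, and replacing $\nu$ by $C$ leaves $C_\nu$ unchanged.

Condition on the architecture and initialization. Until the first opening, the votes are fixed odd functions $h_1,\dots,h_n$. It suffices to show that w.h.p. none of these functions reaches the threshold on any of the $T$ batches.

Choose $\nu'>\nu$ with $C_{\nu'}\ge C_\nu-\varepsilon/4$, and a grid $0=\nu_0<\dots<\nu_N=\nu'$ of mesh at most $\varepsilon/4$. Choose $\delta>0$ such that $\alpha I(a+\delta)\ge\alpha I(a)-\varepsilon/4$ for all $a\ge0$. Put $a_i=\Delta^*(\nu_i)+\delta$.

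By Lemma 2(i), the probability that $|\mathbb E_Wh_j|>a_N$ for some $j$ is at most $2ne^{-\nu'm}\to0$.

Now fix one coordinate $j$ and one batch, and split according to the first $i$ with $|\mathbb E_Wh_j|\le a_i$. Lemma 2(i) and (F1) give
$$\Pr\big(j\text{ opens},\ |\mathbb E_Wh_j|\le a_N\big)\le2e^{-dI(a_0)}+4\sum_{i=1}^Ne^{-\nu_{i-1}m-dI(a_i)} .$$
Evaluating (2) at a maximizer for $\Delta^*(\nu_i)$ shows that
$$\nu_i+\alpha I(\Delta^*(\nu_i))\ge C_{\nu'} .$$
The probability above is therefore at most $e^{-(C_\nu-3\varepsilon/4-o(1))m}$. A union bound over the $nT$ pairs of coordinates and batches finishes the proof. No independence between batches was used.

**Part (b).** Choose $a\in(-1,\Delta(R))$ with $\alpha I(a)<\alpha I(\Delta(R))+\varepsilon/2$. Let
$$g(u)=g_R(u)+\delta\langle e_1,u\rangle,\qquad h(U,y)=\operatorname{sign}\sum_iy_ig(u_i).$$
By additivity and dominated convergence, $\mathbb E_0[hD_R]\to\Delta(R)$ as $\delta\to0$. Since $\sum_iy_i\langle e_1,u_i\rangle\ne0$ almost surely, $h$ is almost surely nonzero for all but countably many $\delta$. Fix such a $\delta$ with $\mathbb E_0[hD_R]>a$.

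Take $f_\theta(x)=\sum_j\theta_jg(V_j^\top x)$ with independent uniform frames $V_j$. At $\theta=0$, vote $j$ is $h(V_j^\top X,y)$. Its mean is $\mathbb E_0[hD_{B_j}]$, where $B_j=V_j^\top W$.

On a small neighborhood of $R$, this mean exceeds $a$ and $J<J(R)+\varepsilon/2$. By (F3), the $B_j$ fall in this neighborhood independently, each with probability at least $e^{-(J(R)+\varepsilon/2+o(1))m}$. So w.h.p. one of them does.

By (F2), that vote reaches the threshold on each fresh batch with probability at least $e^{-(\alpha I(a)+o(1))m}$. The product of this probability with $T$ tends to infinity. Hence w.h.p. that coordinate opens within $T$ steps, unless another has opened earlier. ∎

### A.4 Proof of Theorem 2

Let $p_j$ and $q_j$ be the laws of $\chi_j$ under $P_W$ and $P_0$. Then $p_j\le bq_j$, where $b=\|D\|_\infty\ge1$. Choose $r>1$, and then $\delta>0$, such that
$$c'':=c^{1-1/r}\exp(-b^{r-1}\delta)>c' .$$

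Apply Lemma 2(ii), with tolerance $\delta/|\mathcal A|$, to the $n|\mathcal A|=e^{o(m)}$ indicators of the events $\{\chi_j=a\}$. W.h.p. over $W$, we obtain $\|p_j-q_j\|_1\le\delta$ for every $j$.

On $[0,b]$ we have $t^r\le1+rb^{r-1}|t-1|$. Therefore
$$\mathbb E_{q_j}\big[(p_j/q_j)^r\big]\le1+rb^{r-1}\delta .$$
Hölder's inequality now gives
$$p_j^{\otimes d}(\mathcal O_j)\le q_j^{\otimes d}(\mathcal O_j)^{1-1/r}\,(1+rb^{r-1}\delta)^{d/r}\le(c'')^{-d}.$$
Summing over the $n=e^{o(d)}$ coordinates proves the claim. ∎

## B Appendix to Section 3

### B.1 Proof of Theorem 3

**Part (a).** By Theorem 1(a), w.h.p. the final predictor is $f_{\theta^0}$. The function $y\operatorname{sign}f_{\theta^0}(x)$ is odd. Lemma 2(i), applied with arbitrarily small $\nu,\delta>0$, shows that its mean under $P_w$ tends to zero in probability. This mean equals one minus twice the test error.

**Part (b).** On $[0,1)$, write $\Lambda(\rho)=\alpha I(\Delta(\rho))$. The objective in (3) is strictly convex, has derivative $-\alpha\tau$ at $0$, and diverges at $1$. So $J+\Lambda$ has a unique minimizer $\rho_*\in(0,1)$. Let $J_*,\Lambda_*$ be the values there, and take
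$$n=\lceil e^{(J_*+\varepsilon)m}\rceil,\qquad T=\lceil e^{(\Lambda_*+\varepsilon)m}\rceil .$$
Then $nT\le e^{(C+3\varepsilon)m}$ for large $m$, which suffices because $\varepsilon$ is arbitrary.

*Reduction to a sum.* Negating $v_j$ does not change the predictor's trajectory, so assume $\rho_j=\langle v_j,w\rangle\ge0$. With $z=yx$, vote $j$ is $\operatorname{sign}\langle v_j,z\rangle$ at every $\theta$. Let $\bar z_t$ be the mean of $z$ in batch $t$, and put
$$Y_{jt}=\mathbf 1[j\text{ opens at step }t]\,\langle v_j,\bar z_t\rangle,\qquad S_j=\sum_{t\le T}Y_{jt},\qquad S=\sum_jS_jv_j .$$
For fixed $m$, the final weight vector $\sum_j\theta_jv_j$, multiplied by $2/\eta$, converges almost surely to $S$ as $\eta\to0$. It therefore suffices to show that the angle between $S$ and $w$ tends to zero in probability, and then to take $\eta_m$ small enough.

*One coordinate.* Given overlap $\rho\ge0$, let $q(\rho)$ be the opening probability and let $\psi(\rho)=\mathbb EY$. The variable $\xi=\langle v,z\rangle$ has density $2\Phi'(t)\Phi(\rho t/\sqrt{1-\rho^2})$.

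Given $\xi>0$, the law of $|\xi|$ is thus a half-normal law reweighted by a nondecreasing function. Given $\xi<0$, the reweighting is nonincreasing. Using also $\mathbb E\xi^2=1$ and $\Pr(\xi>0)\ge1/2$, we get
$$\mathbb E[\,|\xi|\mid\xi>0]\ge\sqrt{2/\pi}\ge\mathbb E[\,|\xi|\mid\xi<0],\qquad\mathbb E[\xi^2\mid\operatorname{sign}\xi]\le2 .$$

Conditioning on the $d$ votes gives $\mathbb EY^2\le2q$ and $\mathbb E|Y|\le2q$. On an opening with positive majority, the conditional mean of $Y$ is at least $\tau\sqrt{2/\pi}$. By flipping all votes, the probability of a negative opening is at most $\big(\frac{1-\Delta(\rho)}{1+\Delta(\rho)}\big)^{\tau d}$ times that of a positive one. For large $m$, therefore,
$$\tau q(\rho)/2\le\psi(\rho)\le2q(\rho)\qquad(\rho\ge\rho_*/2).\tag{9}$$

*The dominant coordinates.* Choose a closed interval around $\rho_*$, inside $(\rho_*/2,1)$, on which $|\Lambda-\Lambda_*|\le\varepsilon/8$. Outside it, $J+\Lambda\ge C+3\kappa$ for some $\kappa\in(0,\varepsilon/8)$. Let $\mathcal G$ be the set of $j$ with $\rho_j$ in this interval, and set
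$$N=T\sum_{j\in\mathcal G}\psi(\rho_j),\qquad N_0=nTe^{-(C+\kappa)m}.$$

On a smaller interval around $\rho_*$, we have $J\le J_*+\kappa/3$ and $\Lambda\le\Lambda_*+\kappa/3$. By (F3), the number of $\rho_j$ in it is binomial, with mean at least $ne^{-(J_*+\kappa/3+o(1))m}\to\infty$. Together with (F2) and (9), this gives $N\ge N_0$ w.h.p.

Three estimates finish the proof.

1. By (F1) and (F3),
$$\mathbb E\sum_{j\notin\mathcal G}|S_j|\le nTe^{-(C+3\kappa-o(1))m}=o(N_0).$$

2. For $j\in\mathcal G$, (F2) gives $Tq(\rho_j)\ge e^{(7\varepsilon/8-o(1))m}$. Given the features, the batches are independent. By (9), uniformly over $j\in\mathcal G$,
$$\mathbb E|S_j-T\psi(\rho_j)|\le\sqrt{2Tq(\rho_j)}=o(1)\,T\psi(\rho_j).$$

3. The vector $\bar S=T\sum_{j\in\mathcal G}\psi(\rho_j)v_j$ has component at least $\rho_*N/2$ along $w$. Given the overlaps, the parts of the $v_j$ orthogonal to $w$ are independent and centered. The orthogonal part of $\bar S$ thus has mean squared norm at most $N\max_{j\in\mathcal G}T\psi(\rho_j)$. By (F1),
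$$\max_{j\in\mathcal G}T\psi(\rho_j)\le N_0\,e^{-(7\varepsilon/8-\kappa-o(1))m}=o(N_0).$$

By Markov's inequality, the first two estimates give $\|S-\bar S\|/N\to0$ in probability. The third shows that $\|\bar S\|\ge\rho_*N/2$ and that the angle between $\bar S$ and $w$ tends to zero in probability. The same then holds for $S$. The test error of a linear classifier is its angle to $w$ divided by $\pi$. ∎

### B.2 Proof of Proposition 1

Fix an odd vote $h$ and let $a(w)=\mathbb E_wh$. Then $a(-w)=-a(w)$, so $a$ has mean zero on the sphere. Two halfspaces at angle $t$ disagree with probability $t/\pi$, so $a$ is $(2/\pi)$-Lipschitz in geodesic distance.

A centered $L$-Lipschitz function on $S^{m-1}$ has moment generating function at most $e^{\lambda^2L^2/(2(m-1))}$. This follows from the spherical logarithmic Sobolev inequality and Herbst's argument (Ledoux, 2001, Chapter 5).

Apply Hoeffding's lemma conditionally on $w$, and then this bound. The average vote $\bar h$ satisfies
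$$\mathbb Ee^{\lambda\bar h}\le\exp\left[\frac{\lambda^2}2\left(\frac1d+\frac4{\pi^2(m-1)}\right)\right].$$
Chernoff's bound, followed by a union bound over signs, coordinates and steps, gives the claim. ∎

### B.3 Proof of Theorem 4

*Reduction to one vector.* Let $z=\frac1s\sum_iy_ix_i$. The labels and the residuals $y_ix_i-z$ are independent of $z$. Their joint law does not depend on $w$, and it is unchanged when all of them are negated. Averaging an odd vote over them therefore gives an odd function of $z$, bounded by $1$, with the same mean under every $P_w$.

Put $b=(1+\beta^2/s)^{-1}$. With respect to $\mathcal N(0,\mathrm{Id})$, the vector $\tilde z=\sqrt b\,z$ has density $D(\langle w,\tilde z\rangle)$, where $D$ is the density ratio of $\mathcal N(\gamma\sqrt b,1-b)$ to $\mathcal N(0,1)$.

The projection of $z$ on a direction of overlap $\rho$ has law $\mathcal N(\gamma\rho,\,1-\rho^2+\beta^2/s)$. So the analogue of (6), for odd functions of $z$, holds with
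$$\Delta_s(\rho)=2\Phi\left(\frac{\gamma|\rho|}{\sqrt{1-\rho^2+\beta^2/s}}\right)-1\le\Delta_\infty(\rho).$$

*Lemma 1 holds uniformly in $s$.* This needs an argument, because $\|D\|_\infty\to\infty$. The construction of $\mu$ and the bound on $J(R)$ do not involve $D$. In particular, $\|M\|\le\rho_0<1$, where $\rho_0$ depends only on $\nu$. It remains to control (8).

Mehler's formula gives
$$K(t)=\frac1{\sqrt{1-b^2t^2}}\exp\left(\frac{\gamma^2bt}{1+bt}\right)\le e^{\gamma^2+J(t)} .$$
As $b$ ranges over $(0,1)$, these kernels are uniformly bounded and equicontinuous on compact subsets of $(-1,1)$.

Choose $\rho_1\in(\rho_0,1)$ with $J(\rho_1)>\nu+1$. In (8), only the argument $\langle w,w'\rangle$ can leave $[-\rho_1,\rho_1]$. By (7) and (F3), the contribution of that event is at most
$$e^{\nu m+o(m)}\int_{\rho_1<|t|<1}e^{-(m-4)J(t)}\,dt\longrightarrow0 .$$
Its probability obeys the same bound. On the complement, the original argument applies by equicontinuity.

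*Conclusion.* Lemma 2(i) now holds with $\Delta_\infty$. The proof of Theorem 1(a) uses the data only through that lemma and (F1), so it applies unchanged.

For part (b), take the linear features $\langle v_j,x\rangle$. Their initial votes are $\operatorname{sign}\langle v_j,z\rangle$, with means of absolute value $\Delta_s(\langle v_j,w\rangle)$. Since $\Delta_s\to\Delta_\infty$ locally uniformly on $(-1,1)$, the argument of Appendix A.3 applies.

Substituting $t=\gamma|\rho|/\sqrt{1-\rho^2}$ in (2) gives the stated formula. ∎
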